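# The Limits of Resolution Independence for Least-squares Quasiconformal Maps: Branch Points and a Sharp Refinement Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares quasiconformal (LSQC) operator turns a facewise constant Beltrami coefficient and two pinned points into a piecewise linear map with free boundary. Xu and Lui proved that the map is unchanged when a vertex is inserted inside a face, and inferred the same for general refinements. We determine how far this resolution independence extends on a triangulated polygon. It holds exactly when no edge is split. When all edges are split, it holds only if the coarse energy is zero.

Suppose the coefficient is not that of a piecewise linear map on the coarse mesh. Then quasi-uniform refinement creates, in the limit, a branch point at every vertex satisfying an explicit saddle condition. For any fixed pins, the refined maps eventually fail to be locally injective near each such vertex.

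For a fixed coarse mesh with an interior vertex, coefficients of small size $L$, and quasi-uniform refinements of small mesh size $h$, the worst-case distance between the coarse and refined maps is comparable to $\min\{1,Lh^{-2\sigma L}\}$. Here $\sigma$ is an explicit function of the coarse angles. Suitably graded refinements achieve the order $L$, which is optimal among fine shape-regular refinements.

## 1 Introduction

Surface maps are often computed on a coarse mesh and carried to a finer one by interpolation. It is then natural to ask whether solving on the finer mesh would have given the same answer. We study this question for the LSQC operator. Given a Beltrami coefficient $\mu$, constant on each face of a triangulated polygon $\Omega$, the operator minimizes

$$E(f)=\frac12\int_\Omega|f_{\bar z}-\mu f_z|^2\,dA$$

over piecewise linear maps with two pinned points. Let $f_H$ be the minimizer on the given mesh, and let $f_h$ be the minimizer on a refinement, with the same coefficient and pins.

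Xu and Lui [17, Proposition 3] proved that $f_h=f_H$ when a vertex is inserted inside one face. Their Corollary 2, applied with the same coefficient on both meshes, asserts this identity for general shape-regular refinements. We show that this extension is false and find what replaces it.

**Related work.** Earlier work falls into two groups, according to the treatment of the boundary.

*(A) Free boundary.* Least-squares conformal maps were introduced by Lévy et al. [10] and by Desbrun, Meyer and Alliez [6]. Invariance under vertex insertion goes back to [10]. Qiu, Lam and Lui [14] introduced a weighted quasiconformal version. Dependence on the mesh has been observed in practice [12, 15], and Sawhney and Crane [15] explain it by the infinite-dimensional kernel of the continuous energy. We know of no earlier result showing that refinement forces branch points, or giving the sharp size of $f_h-f_H$.

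*(B) Prescribed target.* When the target domain is fixed, there are schemes that provably converge to the conformal homeomorphism, such as those of Lipman [11] and of Dym, Lipman and Slutsky [7]. In standard elliptic problems, point singularities lower the rate of convergence and graded meshes restore it [3]. In the free-boundary problem they change the topology of the limit.

**Methodology.** A facewise constant coefficient glues the faces into a similarity surface, a viewpoint developed by Chéritat [4] and by Chéritat and Tahar [5]. At distance $r$ from a vertex, a homeomorphic solution grows like a power $r^a$.

The heuristic behind our results is as follows. If $a<1$, approximating this solution costs energy of order $h^{2a}$, whereas a suitably branched solution costs only $h^2$. Both have zero continuous energy, so the discrete problem prefers the branched one. We make this rigorous with a rigidity estimate that is uniform in $h$. The sharp bound also uses duality, a cutoff argument in the style of Nitsche and Schatz [13], and Widman's hole-filling device [16].

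**Contributions.**

1. **Exact invariance** (Proposition 1). We give a necessary and sufficient condition for $f_H$ to remain a minimizer on a refinement.
2. **Forced branching** (Theorem 1). Suppose $\mu$ is not the coefficient of a coarse piecewise linear map. We find the sharp lower bound for the local degree, at each interior coarse vertex, of every limit under quasi-uniform refinement. The result also applies to least-squares conformal maps of polyhedral disks (Corollary 1).
3. **An explicit example** (Theorem 2). On an equilateral mesh of a hexagon with $N$ vertices, the vertex-averaged field $-tz^2$ forces branching at all interior vertices for every $0<t\le1/5$. With pins in the central half, the limit maps have size at least $ce^{cN}$.
4. **The sharp refinement bound** (Theorem 3 and Corollary 2). Fix a coarse mesh with an interior vertex, and let $L$ and $h$ be small. The supremum of $\|f_h-f_H\|_\infty$ over $\|\mu\|_\infty\le L$ has order $\min\{1,Lh^{-2\sigma L}\}$ on every quasi-uniform refinement. It has order $L$ on suitably graded ones.

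**Roadmap.** Section 2 fixes notation and describes solutions near a vertex. Section 3 treats exact invariance, Section 4 branching, and Section 5 the sharp bound. Section 6 concludes.

## 2 Mathematical Background

### 2.1 Quasiconformal Mappings

Write $Du=u_{\bar z}-\mu u_z$, where $\|\mu\|_\infty<1$. A *solution* is a continuous $W^{1,2}_{\rm loc}$ function $g$ with $Dg=0$. We use three standard facts [2, 9].

**(Q1)** There is a homeomorphic solution on $\mathbb C$. If $F$ is a homeomorphic solution on a domain, the solutions on that domain are the maps $P\circ F$ with $P$ holomorphic. The *local degree* of a nonconstant solution $P\circ F$ at $x$ is the order of the zero of $P-P(F(x))$ at $F(x)$.

**(Q2)** Let $\mu$ and $\phi$ vanish outside a fixed disk, with $\|\mu\|_\infty\le L<1$. There is an exponent $p=p(L)\in(2,4]$, equal to $4$ for small $L$, such that for $\phi\in L^p$ some continuous function $y$ satisfies

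$$Dy=\phi,\qquad \|\nabla y\|_{L^2}\le C\|\phi\|_{L^2},\qquad \|y\|_\infty\le C\|\phi\|_{L^p}.$$

Explicitly, $y=\mathcal C(I-\mu\mathcal S)^{-1}\phi$, where $\mathcal C$ and $\mathcal S$ are the Cauchy and Beurling transforms.

**(Q3)** A quasiconformal self-map of the unit disk fixing $0$ sends $\{|z|\le s\}$, $s<1$, into $\{|z|\le s'\}$. Here $s'<1$ depends only on $s$ and on a bound for the dilatation.

### 2.2 Discrete Setup and Notation

Let $\Omega$ be the interior of a simple polygon. Let $\mathcal T_H$ be a triangulation of it whose set $\mathcal V^\circ$ of interior vertices is nonempty. The coefficient $\mu$ has a constant value $\mu_K$, with $|\mu_K|<1$, on each coarse face $K$. It is extended by zero unless stated otherwise.

A *refinement* $\mathcal T_h$ is a conforming triangulation of $\Omega$ each of whose faces $T$ lies in a coarse face. Put $h_T=\operatorname{diam}T$ and $h=\max h_T$, and let $M$ be the number of faces. The refinement is *$\kappa$-regular* if every $T$ has inradius at least $h_T/\kappa$. It is *$\kappa$-uniform* if every inradius is at least $h/\kappa$. Repeated midpoint subdivision gives $\kappa$-uniform refinements with a fixed $\kappa$.

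Let $V_H\subset V_h$ be the spaces of continuous, complex-valued, piecewise linear functions, with nodal interpolants $I_H$ and $I_h$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and set

$$[u,u']=h^{-2}\langle Du,Du'\rangle,\qquad |u|_h=h^{-1}\|Du\|.$$

The pins $p_1\ne p_2$ are coarse vertices, except in Theorem 1 and Corollary 1, where they may be arbitrary points. By similarity invariance we normalize their distinct images so that $f(p_i)=p_i$. Let $V_h^0$ be the subspace of $V_h$ vanishing at the pins. A pinned map $f_h\in V_h$ is a minimizer if and only if $[f_h,\varphi]=0$ for all $\varphi\in V_h^0$.

We call $\mu$ *realizable* if $Du=0$ for some nonconstant $u\in V_H$. Since $V_H$ is finite-dimensional, the inequality

$$\|u\|_\infty\le C_0\big(\|Du\|+|u(p_1)|+|u(p_2)|\big),\qquad u\in V_H,\tag{1}$$

holds in the two situations we need.

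* If $\mu$ is not realizable, (1) holds for any $p_1,p_2\in\overline\Omega$, even when $p_1=p_2$.
* For $\mu=0$, the kernel of $D$ consists of the complex affine maps. By perturbation, (1) holds uniformly for $\|\mu\|_\infty\le L\le L_0(\mathcal T_H)$.

In the second situation, $\|D(f_H-\mathrm{id})\|\le2\|D\,\mathrm{id}\|\le CL$. Hence, for $L_0$ small,

$$f_H-\mathrm{id}\text{ has supremum and Lipschitz norms at most }CL,\text{ and }f_H\text{ is an embedding.}\tag{2}$$

On a $\kappa$-regular triangle, the planar embedding $W^{2,1}\subset C^0\cap W^{1,2}$ [1, Theorem 4.12], Poincaré's inequality and scaling give

$$\|g-I_hg\|_{L^\infty(T)}+\|\nabla(g-I_hg)\|_{L^2(T)}\le C\|\nabla^2g\|_{L^1(T)}.\tag{3}$$

Let $r$ be the distance to a set of coarse vertices, and suppose $|\nabla^2g|\le r^{-\alpha}$ in $T$ with $0\le\alpha\le3/2$. Then (3) gives

$$\|\nabla(g-I_hg)\|_{L^2(T)}\le Ch_T\|(r+h_T)^{-\alpha}\|_{L^2(T)}.\tag{4}$$

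A sum of such majorants gives the corresponding sum of bounds. If $g$ is a solution, (4) also bounds $\|DI_hg\|_{L^2(T)}$.

### 2.3 Solutions near a Vertex

The following local model is standard for similarity surfaces [4, 5]. Near a point $x\in\overline\Omega$, the coefficient takes constant values $\mu_j$ on finitely many sectors with apex $x$, listed counterclockwise. Let sector $j$ lie between the directions $d_{j-1}$ and $d_j$, with opening $\theta_j<\pi$ and bisector $e^{i\psi_j}$. Define

$$\begin{aligned}\beta_x&=1+\frac1{2\pi i}\sum_j\Big[\operatorname{Log}\Big(1+\mu_j\frac{\bar d_j}{d_j}\Big)-\operatorname{Log}\Big(1+\mu_j\frac{\bar d_{j-1}}{d_{j-1}}\Big)\Big]\\&=1+\frac1\pi\sum_{n\ge1}\frac1n\sum_j\sin(n\theta_j)\,(-\mu_je^{-2i\psi_j})^n.\end{aligned}\tag{5}$$

If $x$ is not a coarse vertex, the first sum telescopes and $\beta_x=1$.

On sector $j$, use the coordinate $\zeta=(z-x)+\mu_j\overline{(z-x)}$. Solutions are holomorphic in $\zeta$, so $|\nabla^2g|\asymp|g_{\zeta\zeta}|$ for them. The sum of the sector angles in these coordinates is $2\pi\operatorname{Re}\beta_x$. Therefore

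$$a_x:=\operatorname{Re}(1/\beta_x)>0.$$

Write $z=x+re^{it}$. Let $\Lambda(t)$ be the continuous function with $\Lambda(0)=0$ that differs from $\operatorname{Log}(1+\mu_je^{-2it})$ by a constant on each passage through sector $j$. Put

$$Z=\log r+it+\Lambda(t),\qquad w=w_x=\exp(Z/\beta_x).$$

The function $\operatorname{Im}Z$ increases strictly with $t$, and $Z$ gains $2\pi i\beta_x$ in one turn. Thus $w$ is single-valued and is a homeomorphism near $x$, with $w(x)=0$. On each sector it is a constant multiple of a branch of $\zeta^{1/\beta_x}$. It is therefore a solution, and

$$|w|\asymp r^{a_x},\qquad|\nabla w|\asymp r^{a_x-1},\qquad (w^m)_{\zeta\zeta}=\frac{m(m-\beta_x)}{\beta_x^2}\,\frac{w^m}{\zeta^2}.\tag{6}$$

By (Q1), every solution near $x$ is a power series in $w$.

**Definition 1.** For $v\in\mathcal V^\circ$, let

$$m_v=\min\{m\in\mathbb Z_{\ge1}:\ ma_v>1\ \text{ or }\ m=\beta_v\}.$$

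We call $v$ a *saddle* if $m_v\ge2$, that is, if $a_v\le1$ and $\beta_v\ne1$.

In particular, $v$ is a saddle whenever $\operatorname{Re}\beta_v>1$.

If some $\beta_v$ with $v\in\mathcal V^\circ$ is not an integer, then $\mu$ is not realizable. Indeed, a solution in $V_H$ has the form $\alpha_K(z+\mu_K\bar z)+\mathrm{const}$ on $K$. Across an edge of direction $d$ it satisfies $\alpha_K(d+\mu_K\bar d)=\alpha_{K'}(d+\mu_{K'}\bar d)$. If it is nonconstant, no $\alpha_K$ vanishes, and multiplying these relations around $v$ gives $e^{2\pi i\beta_v}=1$.

## 3 Exact Resolution Independence

Let $f_H$ be a coarse minimizer, and put $\varrho_K=Df_H|_K$. Orient each coarse edge $e$. If it has edge vector $d$, left face $K$ and right face $K'$, define

$$J_e=\bar\varrho_K(d+\mu_K\bar d)-\bar\varrho_{K'}(d+\mu_{K'}\bar d).$$

For a boundary edge, the term of the missing face is omitted.

**Proposition 1.** *The map $f_H$ is a minimizer on a refinement if and only if $J_e=0$ for every coarse edge that the refinement splits. In particular, it is a minimizer if no edge is split. If every edge is split, it is a minimizer if and only if $E(f_H)=0$.*

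*Proof.* Stokes' formula gives

$$\int_KD\varphi\,dA=\frac1{2i}\oint_{\partial K}\varphi\,(dz+\mu_K\,d\bar z).\tag{7}$$

Hence $\langle D\varphi,Df_H\rangle=\frac1{2i}\sum_eJ_e\operatorname{avg}_e\varphi$.

The space $V_h^0$ is spanned by $V_H\cap V_h^0$, on which this expression vanishes, and by the hat functions of the new vertices. The hat function of a vertex inside a coarse face vanishes on all coarse edges. That of a vertex inside an edge $e$ has positive average on $e$ and vanishes on the other coarse edges. This proves the criterion.

If all $J_e$ vanish, then $\varrho_K=0$ on every face with a boundary edge. This propagates across interior edges to all faces. The converse is immediate. ∎

Thus a single midpoint subdivision changes the minimizer for every non-realizable $\mu$, contrary to [17, Corollary 2].

## 4 Branch Points under Refinement

**Theorem 1.** *Let $\mu$ be non-realizable, and fix pins $p_1\ne p_2$ in $\overline\Omega$. Let $\mathcal T_h$ run through a sequence of $\kappa$-uniform refinements with $h\to0$. Then the minimizers $f_h$ are unique, and the following statements hold.*

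1. *The sequence $(f_h)$ is precompact in $C(\overline\Omega)$. Every subsequential limit is a nonconstant solution with local degree at least $m_v$ at every $v\in\mathcal V^\circ$.*
2. *If $U$ is a neighborhood of a saddle, then $f_h$ is not locally injective in $U$ for all sufficiently small $h$.*
3. *The bound $m_v$ is sharp. There are a subsequence of the meshes and an open dense set of pin pairs in $\Omega\times\Omega$ for which every limit has local degree exactly $m_v$ at every $v\in\mathcal V^\circ$.*

*The same holds if the energy on each coarse face is multiplied by a fixed positive weight.*

By (Q1), the continuous problem has homeomorphic solutions with the given pins. If there is a saddle, none of them is a limit of the discrete minimizers.

The proof needs three lemmas. The constants in the first two depend only on $\mathcal T_H$, $\kappa$, $C_0$ and an upper bound less than $1$ for $\|\mu\|_\infty$.

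**Lemma 1 (uniform rigidity).** *Assume (1). On a $\kappa$-regular refinement, every $u\in V_h$ satisfies*

$$\|u\|_\infty+\|\nabla u\|\le C\big(\sqrt M\,\|Du\|+|u(p_1)|+|u(p_2)|\big).$$

*In particular, the minimizer is unique. On a $\kappa$-uniform refinement,*

$$\|u\|_\infty+\|\nabla u\|_{L^4}\le C\big(|u|_h+|u(p_1)|+|u(p_2)|\big).$$

*Proof.* Consider a fine edge of direction $d$ inside a coarse face $K$. The tangential derivative $(d+\mu_K\bar d)u_z+\bar d\,Du$ has no jump across this edge. So the jump of $\nabla u$ is at most $C$ times the jump of $Du$. The total variation of $\nabla u$ in the interior of $K$ is therefore at most

$$C\sum_{T\subset K}h_T\,\big|Du|_T\big|\le C\sqrt M\,\|Du\|.$$

Apply (3) to mollifications of $u$ on slightly shrunken copies of $K$, and pass to the limit. This gives

$$\|u-I_Hu\|_\infty+\|\nabla(u-I_Hu)\|\le C\sqrt M\,\|Du\|.$$

In particular, $\|DI_Hu\|\le C\sqrt M\|Du\|$. Applying (1) to $I_Hu$, and using the equivalence of norms on $V_H$, proves the first inequality.

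In the uniform case, $\sqrt M\le C/h$. The same jump estimate and Cauchy–Schwarz bound the total variation of $|\nabla u|^2$ in $K$ by $C\|\nabla u\|\,|u|_h$. The embedding $BV(K)\subset L^2(K)$ then gives $\|\nabla u\|_{L^4}^2\le C(\|\nabla u\|^2+\|\nabla u\|\,|u|_h)$. ∎

**Lemma 2 (a nearby exact solution).** *On a $\kappa$-uniform refinement, for every $u\in V_h$ there is a solution $\Pi u$ on $\Omega$ such that*

$$\|\nabla(u-\Pi u)\|\le Ch|u|_h,\qquad\|u-\Pi u\|_\infty\le Ch^{2/p}|u|_h,$$

$$\sum_Th^2\,|(\Pi u)_{\zeta\zeta}(x_T)|^2\le C|u|_h^2.\tag{8}$$

*Here $x_T$ is the incenter of $T$, and $p$ is the exponent in (Q2).*

*Proof.* Let $\Pi u=u-y$, where $y$ is given by (Q2) for $\phi=\mathbf 1_\Omega Du$. Since $Du$ is constant on each face, $\|Du\|_{L^p}\le Ch^{2/p-1}\|Du\|$. The first two bounds follow.

In the coordinate $\zeta$, the face $T$ contains a disk of radius $ch$ about $x_T$. On that disk, $(\Pi u-u)_\zeta$ is holomorphic with derivative $(\Pi u)_{\zeta\zeta}$. Cauchy's estimate gives

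$$h^4|(\Pi u)_{\zeta\zeta}(x_T)|^2\le C\|\nabla(u-\Pi u)\|_{L^2(T)}^2.$$

Summing over $T$ proves (8). ∎

**Lemma 3 (branching persists).** *Let continuous maps $f_n$ converge uniformly to a nonconstant solution $f$ with local degree $m\ge2$ at $v$. For every neighborhood $U$ of $v$ and all large $n$, the map $f_n$ is not locally injective in $U$.*

*Proof.* Shrink $U$ to a disk with $f\ne f(v)$ on $\overline U\setminus\{v\}$. Choose an open disk $W$ about $f(v)$ whose closure misses $f(\partial U)$. Choose a closed disk $B\subset U$ about $v$ with $f(B)\subset W$. For large $n$, we have $f_n(\partial U)\cap\overline W=\emptyset$ and $f_n(B)\subset W$, and $f_n(\partial B)$ winds $m$ times about $f(v)$.

Suppose $f_n$ were locally injective in $U$. It would be a local homeomorphism by invariance of domain. It would map the component of $U\cap f_n^{-1}(W)$ containing $B$ properly into $W$. This restriction would be a covering of a disk, hence a homeomorphism. Then $f_n(\partial B)$ would be a Jordan curve, which cannot have winding number $m\ge2$. ∎

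*Proof of Theorem 1.* If there are weights, include them in $[\cdot,\cdot]$ and $|\cdot|_h$. This changes only constants. Uniqueness follows from Lemma 1.

*(1)* Let $F$ be a homeomorphic solution on $\mathbb C$. Fix an integer $n$ with $na_x\ge2$ at every coarse vertex $x$. By Hermite interpolation, there is a polynomial $P$ such that $G=P\circ F$ satisfies $G(p_i)=p_i$ and $G=G(x)+O(w_x^n)$ at every coarse vertex.

By (6), and since $\beta_x=1$ at all other points, $\nabla^2G$ is bounded in every coarse face. Hence $|I_hG|_h\le C$ by (4). After composition with a similarity tending to the identity, $I_hG$ satisfies the pin conditions. Therefore $|f_h|_h\le C$.

Lemma 1 bounds $f_h$ in $W^{1,4}(\Omega)$, which gives precompactness. Let $f$ be a limit. It is nonconstant because it fixes both pins. By Lemma 2, $\Pi f_h\to f$ uniformly along the same subsequence. So $f$ is a solution by (Q1), and $(\Pi f_h)_{\zeta\zeta}\to f_{\zeta\zeta}$ locally uniformly in each open coarse face. Passing to the limit in (8) on compact subsets gives

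$$\int_K|f_{\zeta\zeta}|^2\,dA<\infty\quad\text{for every coarse face }K.$$

Let $m$ be the local degree of $f$ at $v$. If $m\ne\beta_v$, then (6) gives $|f_{\zeta\zeta}|\ge c|z-v|^{ma_v-2}$ near $v$. Square integrability then forces $ma_v>1$. In either case, $m\ge m_v$.

*(2)* Otherwise infinitely many $f_h$ are locally injective in $U$. A convergent subsequence of them contradicts part (1) and Lemma 3.

*(3)* Fix $v$ and put $m=m_v$. Define

$$\ell(u)=\frac1{2\pi i}\oint u\,w_v^{-m-1}\,dw_v,$$

where the integral is over a small fixed circle about $v$. This functional is bounded on $C(\overline\Omega)$ and vanishes on constants. On a solution it returns the coefficient of $w_v^m$.

Since $\mu$ is not realizable, Lemma 1 applies with both points equal to $v$:

$$\|u-u(v)\|_\infty\le C|u|_h,\qquad u\in V_h.\tag{9}$$

Hence there is $k_h\in V_h$ with $k_h(v)=0$, $|k_h|_h\le C$, and $\ell(u)=[u,k_h]$ for all $u\in V_h$. It does not depend on the pins. As in part (1), a subsequence converges uniformly to a solution $k$.

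Now choose $G=P\circ F$ with $G=w_v^m+O(w_v^{m+n})$ at $v$, and $G=G(x)+O(w_x^n)$ at the other coarse vertices. By (6) and the definition of $m_v$, we have $|\nabla^2G|\le C|z-v|^{-\alpha}$ for some $\alpha\in[0,1)$. So $|I_hG|_h\le C$, while $\ell(I_hG)\to1$. It follows that $|k_h|_h\ge c$ for small $h$. Thus $\ell(k)=\lim|k_h|_h^2>0$, and $k$ is nonconstant.

For any pins, subtracting a constant and a multiple of $f_h$ from $k_h$ leaves an element of $V_h^0$. Therefore

$$\overline{\ell(f_h)}=[k_h,f_h]=|f_h|_h^2\,\frac{k_h(p_1)-k_h(p_2)}{p_1-p_2}.$$

By (9), $|f_h|_h\ge c|p_1-p_2|$. So every limit $f$ along the subsequence has $\ell(f)\ne0$ whenever $k(p_1)\ne k(p_2)$. This condition on the pins is open and dense, because $k$ is an open map. Repeating the argument for the finitely many $v$ proves (3). ∎

**Corollary 1 (least-squares conformal maps).** *Consider a triangulated polyhedral disk with interior cone angles $\Theta_v$, not all of which are multiples of $2\pi$. Fix two pins and apply repeated midpoint subdivision. Every subsequential limit of the least-squares conformal maps has local degree at least $\lceil\Theta_v/2\pi\rceil$ at $v$. In any neighborhood of a vertex with $\Theta_v>2\pi$, these maps eventually fail to be locally injective.*

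*Proof.* By Fáry's theorem [8], the triangulation has a straight-line embedding in the plane. Let $\mu_K$ be the Beltrami coefficient of the affine map from a planar face to the corresponding surface face, with compatible orientations. Up to a constant factor, the conformal energy becomes $\sum_K(1-|\mu_K|^2)^{-1}\int_K|Du|^2$.

The real part of $\beta_v$ is $\Theta_v/2\pi$. Its imaginary part is proportional to the sum of the logarithms of the ratios of consecutive surface edge lengths at $v$, and this sum is zero. Thus $\mu$ is not realizable and $m_v=\lceil\Theta_v/2\pi\rceil$. Apply Theorem 1 with weights. ∎

The next example uses a smooth field, averaged from vertices to faces as in [17].

**Theorem 2.** *Let $\Omega$ be the regular hexagon inscribed in the unit circle, triangulated by equilateral triangles of side $H\le1/2$, with $N$ vertices. For $0<t\le1/5$, let $\mu_K$ be the average of $-tz^2$ over the vertices of $K$. Then $\mu$ is not realizable, and every interior vertex is a saddle.*

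*If the pins are coarse vertices in $\frac12\overline\Omega$, then along every sequence of $\kappa$-uniform refinements,*

$$\liminf_{h\to0}\|f_h\|_\infty\ge ce^{cN}$$

*with an absolute constant $c>0$. In contrast, for fixed $H$, the map $f_H$ is an embedding for small $t$ and tends to the identity as $t\to0$.*

*Proof.* Put $R=H/\sqrt3$. The faces at an interior vertex $v$ have centers $v+Re^{i\psi_j}$, and $|v|+R\le1$. The vertex average of $z^2$ on an equilateral triangle is its value at the center. So (5) becomes

$$\beta_v-1=\frac1\pi\sum_{n\ge1}\frac{t^n}{n}\sin\frac{n\pi}3\,\sum_{j=1}^6(R+ve^{-i\psi_j})^{2n}.$$

In the inner sum, only powers $v^l$ with $6\mid l$ survive. The term $n=1$ therefore equals $b:=\sqrt3\,tH^2/\pi$, and the terms with $3\mid n$ vanish. For the remaining $n$, every surviving monomial contains $R^2$. The inner sum then has modulus at most $6\binom{2n}2R^2(R+|v|)^{2n-2}$. Consequently

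$$|\beta_v-1-b|\le b\sum_{n\ge2}(2n-1)t^{n-1}\le\tfrac78\,b.$$

Thus $1<\operatorname{Re}\beta_v<2$, which proves the first assertion.

Let $\Psi$ be a homeomorphic solution from $\Omega$ onto the unit disk with $\Psi(0)=0$. By (Q3), applied after a fixed Riemann map, $|\Psi|\le s$ on $\frac12\overline\Omega$ for an absolute $s<1$. Write a limit map as $f=P\circ\Psi$. By Theorem 1, $P'$ has at least $cN$ zeros in $\{|w|\le s\}$.

On the disk of radius $s'=(1+s)/2$ we have $|P'|\le C\|f\|_\infty$. Divide $P'$ by the Blaschke factors of these zeros for that disk. Each factor has modulus at most $q=2ss'/(s^2+s'^2)<1$ on $\{|w|\le s\}$. The maximum principle gives $|P'|\le Cq^{cN}\|f\|_\infty$ there. Hence

$$H\le|f(p_1)-f(p_2)|\le Cq^{cN}\|f\|_\infty.$$

Since $H\asymp N^{-1/2}$, the lower bound follows. The last assertion is (2). ∎

## 5 Sharp Sensitivity of the LSQC Minimizer to Refinement

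Arbitrarily small coefficients thus cause a large error after enough refinement. We now determine how much refinement this takes. Let $\theta_{K,v}$ be the angle of $K$ at $v$, and put

$$\sigma=\frac1\pi\max_{v\in\mathcal V^\circ}\sum_{K\ni v}\sin\theta_{K,v},\qquad\Delta(L,\mathcal T_h)=\sup_{\|\mu\|_\infty\le L}\|f_h-f_H\|_\infty.$$

The supremum is over coefficients constant on coarse faces. For an equilateral mesh, $\sigma=3\sqrt3/\pi$.

**Theorem 3.** *There are positive constants $L_0,h_0,c,C$, depending only on $\mathcal T_H$ and $\kappa$, such that for $0<L\le L_0$ and every $\kappa$-uniform refinement with $h\le h_0$,*

$$c\min\{1,Lh^{-2\sigma L}\}\ \le\ \Delta(L,\mathcal T_h)\ \le\ C\min\{1,Lh^{-2\sigma L}\}.$$

*If moreover $Lh^{-2\sigma L}\ge C$, then for some $\mu$ with $\|\mu\|_\infty=L$, the map $f_H$ is an embedding and $f_h$ is not locally injective.*

We first fix notation and prove three lemmas. Throughout this section, $\|\mu\|_\infty\le L$, constants depend only on $\mathcal T_H$ and $\kappa$, and $L_0,h_0$ are decreased as needed. The letter $r$ denotes the distance to $\mathcal V^\circ$.

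By (5), there is $\varepsilon=\sigma L+C_1L^2\le1/4$, with $C_1\ge0$, such that $a_v\ge1-\varepsilon$ for all $v\in\mathcal V^\circ$. Put

$$\tau=Lh^{-2\sigma L},\qquad\tau_+=Lh^{-2\varepsilon},$$

so that $L\le\tau\le\tau_+$. If $\tau'=Lh^{-2\varepsilon'}$ with $\varepsilon'=\sigma L+O(L^2)$, then $\tau'=\tau\,(\tau/L)^{O(L)}$. Hence

$$\tfrac12\tau\le\tau'\le2\tau\quad\text{if }\tau\le1/L,\qquad\qquad\tau'\ge\tfrac12\sqrt\tau\quad\text{if }\tau\ge1.\tag{10}$$

In the local model, $\beta_x-1=O(L)$, and $\Lambda=O(L)$ over one turn. So the constants in (6) are uniform, and $|w_x-(z-x)|\le CL$ on a fixed disk about $x$.

Fix $r_0\le1/8$ such that the disks $B(v,8r_0)$, $v\in\mathcal V^\circ$, are disjoint and each lies in the star of its center. Take $h_0\le r_0$, and define

$$\lambda_v(u)=\frac1{2\pi i}\oint_{|z-v|=r_0}u\,w_v^{-2}\,dw_v.$$

Then $|\lambda_v(u)|\le C\|u\|_\infty$, $\lambda_v(1)=0$ and $\lambda_v(w_v)=1$. A solution $g$ has the form $g(v)+\lambda_v(g)w+w^2Q(w)$ with $w=w_v$ and $Q$ holomorphic. For any $b_0,b_1\in\mathbb C$, Cauchy's estimates and (6) give, on $B(v,2r_0)$,

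$$|g_{\zeta\zeta}-\lambda_v(g)w_{\zeta\zeta}|\le Cr^{-1/2}\|g-b_0-b_1w\|_{L^\infty(B(v,8r_0))},\qquad|w_{\zeta\zeta}|\asymp|\beta_v-1|\,r^{a_v-2}.\tag{11}$$

**Lemma 4 (a reference solution).** *There is a solution $F$ with $F(p_i)=p_i$ such that, inside the coarse faces,*

$$|F-\mathrm{id}|\le CL,\qquad|\nabla F|\le Cr^{-\varepsilon},\qquad|\nabla^2F|\le CLr^{-1-\varepsilon}.$$

*Proof.* We first remove the singularities at the boundary vertices. At each boundary vertex $x$, attach a fixed small triangle that meets $\overline\Omega$ only at its vertex $x$. Take these triangles pairwise disjoint, and extend $\mu$ to them by constants $\nu_x$.

By (5), the contribution of $\nu_x$ to $\beta_x$ is holomorphic in $\nu_x$, vanishes at $0$, and has nonzero derivative there. So some $\nu_x=O(L)$ makes $\beta_x=1$. Now $\beta_x=1$ for all $x\in\overline\Omega\setminus\mathcal V^\circ$.

Apply (Q2) to the extended coefficient with $\phi=\mu$. Then $z+y$ is a solution on $\mathbb C$ within $CL$ of the identity. Let $F$ be its composition with the similarity that restores the pins.

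Cover $\overline\Omega$ by finitely many disks $B(x,r_x)$, independent of $\mu$, such that the local model applies on $B(x,4r_x)$. There $F=x+P(w_x)$, with $|P(w)-w|\le CL$ for $|w|<3r_x$. Hence $|P'-1|+|P''|\le CL$ on $w_x(B(x,r_x))$. The chain rule and (6) give the stated bounds. ∎

By (4), on a $\kappa$-regular refinement,

$$|DI_hF|\le CLh_T(r+h_T)^{-1-\varepsilon}\quad\text{on each face }T.\tag{12}$$

On a $\kappa$-uniform refinement, it follows that

$$|I_hF|_h^2\le CL^2\int_\Omega(r+h)^{-2-2\varepsilon}\,dA\le C\,\frac{L^2h^{-2\varepsilon}}{\varepsilon}\le C\tau_+.\tag{13}$$

Let $P$ be a polynomial with bounded degree and coefficients, and put $\eta=\max_{v\in\mathcal V^\circ}|P'(F(v))|$. Lemma 4 gives $|\nabla^2(P\circ F)|\le C(r^{-1/2}+\eta Lr^{-1-\varepsilon})$. Thus, on a $\kappa$-uniform refinement,

$$|I_h(P\circ F)|_h\le C(1+\eta\sqrt{\tau_+}).\tag{14}$$

The images under $F$ of the coarse vertices are uniformly separated. So such a polynomial can take any prescribed bounded values and first derivatives at those points. Choose $P(p_i)=p_i$ and $\eta=0$. Minimality and Lemma 1 then give

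$$|f_h|_h+\|f_h\|_\infty+\|\nabla f_h\|_{L^4}\le C.\tag{15}$$

Lemma 1 and (13) alone would bound the error by $C\sqrt{\tau_+}$. The next lemma removes the square root, and it is also needed for the lower bound.

**Lemma 5 (duality estimate).** *On a $\kappa$-uniform refinement, let $k\in V_h$ satisfy*

$$\|k\|_\infty+|k|_h\le1,\qquad|[\varphi,k]|\le\|\varphi\|_\infty\quad\text{for all }\varphi\in V_h.$$

*With $\lambda=\max_v|\lambda_v(k)|$, we have $|[I_hF,k]|\le C(L+\lambda\tau_+)$.*

*Proof.* Fix $v\in\mathcal V^\circ$ and write $B_s=B(v,s)$. We first show that, for some $\gamma>0$ independent of $L$ and $h$,

$$h^{-1}\|Dk\|_{L^2(B_s)}\le C(s^\gamma+\lambda\sqrt{\tau_+}),\qquad h\le s\le r_0.\tag{16}$$

Let $g=\Pi k$. By Lemma 2, $\|g\|_\infty\le C$ and $|\lambda_v(g)|\le\lambda+Ch^{1/2}$. Use (11), (4), the integral in (13), and the inequality $h\tau_+\le h^{1/2}$. They give

$$h^{-2}\|\nabla(g-I_hg)\|_{L^2(B_s)}^2\le CY(s),\qquad Y(s):=\lambda^2\tau_++s^{1/2},\tag{17}$$

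for $h\le s\le r_0$. Put $u=k-I_hg$ and $\Phi(s)=h^{-2}\|\nabla u\|^2_{L^2(B_s)}$. Lemma 2 and (17) imply $\Phi(r_0)\le C(1+\lambda^2\tau_+)$.

Let $h\le s\le r_0/4$. Take a cutoff $\chi$ equal to $1$ on $B_{2s}$ and to $0$ outside $B_{3s}$, with $|\nabla\chi|\le C/s$. Let $b$ be the mean of $u$ over $B_{4s}\setminus B_s$, and set

$$\varphi=I_h\big(\chi\,(u-b)\big).$$

On faces contained in $\overline B_{2s}$ we have $\varphi=u-b$, and these faces cover $B_s$. On faces disjoint from $B_{3s}$ we have $\varphi=0$. Every other face $T$ lies in $\overline B_{4s}\setminus B_s$ and satisfies

$$\|\nabla\varphi\|_{L^2(T)}\le C\big(\|\nabla u\|_{L^2(T)}+s^{-1}\|u-b\|_{L^2(T)}\big).$$

Poincaré's inequality on the annulus therefore gives $|[\varphi,\varphi-u]|\le C(\Phi(4s)-\Phi(s))$.

Since $\varphi$ has compact support, $\|\varphi_z\|=\|\varphi_{\bar z}\|$. Hence $\|\nabla\varphi\|\le Ch|\varphi|_h$. Moreover,

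$$\|\varphi\|_\infty\le Cs\|\nabla\varphi\|_\infty\le Csh^{-1}\|\nabla\varphi\|\le Cs|\varphi|_h.$$

The hypothesis on $k$ and (17) now give

$$|\varphi|_h^2=[\varphi,k]-[\varphi,I_hg]+[\varphi,\varphi-u]\le C\sqrt{Y(s)}\,|\varphi|_h+C\big(\Phi(4s)-\Phi(s)\big).$$

Since $\Phi(s)\le C|\varphi|_h^2$, we obtain $\Phi(s)\le C_2(\Phi(4s)-\Phi(s)+Y(s))$, where we may take $C_2\ge3$. Adding $C_2\Phi(s)$ to both sides gives

$$\Phi(s)\le\vartheta\,\Phi(4s)+Y(s),\qquad\vartheta=\frac{C_2}{C_2+1}\in[3/4,1).$$

Define $\gamma\in(0,1/4)$ by $\vartheta=4^{-2\gamma}$. Iteration yields $\Phi(s)\le C(s^{2\gamma}+\lambda^2\tau_+)$. Together with (17), this proves (16).

Decrease $L_0$ so that $\varepsilon\le\gamma/2$. By (12), the region outside the disks $B(v,r_0)$ contributes at most $CL$ to $[I_hF,k]$. Cut each disk into dyadic annuli and a central disk, with outer radii $s_j=2^{-j}r_0\ge h$, the last of which is less than $2h$. On the piece with outer radius $s_j$, the $L^2$ norm of $h^{-1}DI_hF$ is at most $CLs_j^{-\varepsilon}$.

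By (16), the pieces with $s_j^\gamma\ge\lambda\sqrt{\tau_+}$ contribute at most $CL\sum_js_j^{\gamma-\varepsilon}\le CL$. The other pieces, if any, form a disk on which (16) is at most $C\lambda\sqrt{\tau_+}$. By (13), this disk contributes at most $C\lambda\tau_+$. ∎

Let $v_*$ attain the maximum in the definition of $\sigma$. Define the coefficient $\mu^*$ by

$$\mu_j^*=-Le^{2i\psi_j}\ \text{ on the faces at }v_*,\qquad\mu^*=0\ \text{ elsewhere.}$$

It widens every angle at $v_*$, and (5) gives $\beta_{v_*}=1+\sigma L+O(L^2)$.

**Lemma 6 (first-order error).** *For $\mu=\mu^*$ and every $\kappa$-regular refinement with $h\le h_0$, we have $\|f_h-f_H\|_\infty\ge cL$.*

*Proof.* For a field $\nu$ with values $\nu_j$ on the faces at $v_*$, let

$$\Gamma(\nu)=\sum_j\nu_j\Big(\frac{\bar d_j}{d_j}-\frac{\bar d_{j-1}}{d_{j-1}}\Big).$$

For $u\in V_H$, the quantity $u_z+u_{\bar z}\bar d_j/d_j$ agrees on the two faces sharing the edge of direction $d_j$. So $\Gamma(u_{\bar z})=0$ by telescoping. By (2),

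$$\Gamma(Df_H)=-\Gamma(\mu^*)+O(L^2)=-2\pi i\sigma L+O(L^2).$$

Hence $|Df_H|\ge cL$ on some coarse face $K$.

On the other hand, (12) gives $\|Df_h\|\le\|DI_hF\|\le CLh^{1/2}\|r^{-3/4}\|\le CLh^{1/2}$. Applying (7) to $f_H-f_h$, we obtain

$$cL\le\Big|\int_KDf_H\,dA\Big|\le C\|f_h-f_H\|_\infty+CLh^{1/2}.$$

For small $h_0$, the last term is absorbed. ∎

*Proof of Theorem 3.* **Upper bound.** If $\tau\ge1$, use (2) and (15). Suppose $\tau<1$, so that $\tau_+\le2\tau$ by (10).

Fix $x\in\overline\Omega$, and let $k\in V_h^0$ satisfy $[\varphi,k]=\varphi(x)$ for all $\varphi\in V_h^0$. Lemma 1 gives $|k|_h+\|k\|_\infty\le C$. Any $\varphi\in V_h$ can be written as $\varphi_0+b_0+b_1f_h$ with $\varphi_0\in V_h^0$. By (15), $\|\varphi_0\|_\infty\le C\|\varphi\|_\infty$. Since $[f_h,k]=0$,

$$|[\varphi,k]|=|\varphi_0(x)|\le C\|\varphi\|_\infty.$$

Thus Lemma 5 applies to a fixed multiple of $k$. As $f_h-I_hF\in V_h^0$, we get

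$$|(f_h-I_hF)(x)|=|[I_hF,k]|\le C(L+\tau_+)\le C\tau.$$

Both $I_hF$ and $f_H$ are within $CL$ of the identity, so the upper bound follows.

**Lower bound.** Take $\mu=\mu^*$ and put $\delta=\|f_h-f_H\|_\infty$. Lemma 6 and (15) give $cL\le\delta\le C$. This settles the case $\tau\le2L$. Assume $\tau>2L$, which implies $h<2^{-1/(2\sigma L)}\le L^2$.

*Step 1: an unbranched map has large energy.* Let $g=\Pi f_h$, $w=w_{v_*}$ and $\lambda_*=\lambda_{v_*}(g)$. By Lemma 2 and (2),

$$\|g-v_*-w\|_{L^\infty(B(v_*,8r_0))}\le C\delta,\qquad\text{and so}\qquad|\lambda_*-1|\le C\delta.$$

Put $\varepsilon_*=1-a_{v_*}=\sigma L+O(L^2)$ and $\tau_*=Lh^{-2\varepsilon_*}$. By (11),

$$|\lambda_*|\,Lr^{-1-\varepsilon_*}\le C|g_{\zeta\zeta}|+C\delta r^{-1/2}\quad\text{on }B(v_*,2r_0).$$

Evaluate this at the incenters of the faces meeting $B(v_*,r_0)$, square, multiply by $h^2$, and sum. On each such face, $r(x_T)\asymp r+h$. So (8) gives

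$$|\lambda_*|^2L^2\int_h^{r_0}s^{-1-2\varepsilon_*}\,ds\le C\big(|f_h|_h^2+\delta^2\big).$$

The integral equals $(h^{-2\varepsilon_*}-r_0^{-2\varepsilon_*})/(2\varepsilon_*)$. Using $r_0^{-2\varepsilon_*}\le2$, $|\lambda_*|\le C$ and $cL\le\delta\le C$, we conclude that

$$|\lambda_*|^2\tau_*\le C\big(|f_h|_h^2+\delta\big)\le C.\tag{18}$$

If $|\lambda_*|<1/2$, then $\delta\ge c$ and the lower bound holds. Otherwise $\tau_*\le C$. By (10), the numbers $\tau$, $\tau_*$ and $\tau_+$ are then bounded and comparable. In view of (18), it remains to prove $|f_h|_h^2\le C\delta$.

*Step 2: the energy is bounded by the displacement.* For each $v\in\mathcal V^\circ$, choose a polynomial $P_v$ as in (14) with $P_v(p_i)=0$, $P_v'(F(v))=1$, and $P_v'(F(v'))=0$ at the other interior vertices $v'$. The functions $I_h(P_v\circ F)$ lie in $V_h^0$ and have bounded seminorm $|\cdot|_h$.

By Lemma 4, these functions differ from $P_v\circ F$ by $O(h^{1/2})$, and $\lambda_v(F)=1+O(L)$. So the matrix with entries $\lambda_{v'}(I_h(P_v\circ F))$ is the identity plus $O(L)$. Taking linear combinations gives $G_v\in V_h^0$ with

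$$|G_v|_h\le C,\qquad\lambda_v(G_v)=1,\qquad\lambda_{v'}(G_v)=0\quad(v'\ne v).$$

Let $k$ minimize $|k|_h$ among the pinned maps in $V_h$ with $\lambda_v(k)=0$ for all $v$. Comparison with $f_h-\sum_v\lambda_v(f_h)G_v$ and Lemma 1 give $|k|_h+\|k\|_\infty\le C$.

Given $\varphi\in V_h$, choose $b_0,b_1=O(\|\varphi\|_\infty)$ so that

$$\varphi-b_0-b_1k-\sum_v\lambda_v(\varphi)G_v$$

vanishes at the pins. Every $\lambda_v$ annihilates this function, so it is orthogonal to $k$. Hence $|[\varphi,k]|\le C\|\varphi\|_\infty$, and Lemma 5 applies to a fixed multiple of $k$ with $\lambda=0$. Since $k-f_h\in V_h^0$,

$$|f_h|_h^2=[f_h,k]=[f_h-I_hF,k]+[I_hF,k]\le C\|f_h-I_hF\|_\infty+CL\le C\delta.$$

This proves the lower bound.

**Loss of injectivity.** The map $f_H$ is an embedding by (2). Suppose the last assertion fails. Then there is a sequence of values of $L$ and of refinements, with $\tau\to\infty$, for which the minimizers for $\mu^*$ are locally injective. Necessarily $h\to0$. By (10), $\tau_*\to\infty$, so (18) gives $\lambda_*\to0$.

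By (15), we may pass to a subsequence along which $L$ converges and $f_h\to f$, uniformly and weakly in $W^{1,4}$. Since $\|Df_h\|\le Ch$, the limit is a solution for the limiting coefficient. It is nonconstant because it fixes the pins. The functional $\lambda_{v_*}$ depends continuously on $L$, so $\lambda_{v_*}(f)=0$. Thus $f$ has local degree at least $2$ at $v_*$, contradicting Lemma 3. ∎

**Remark 1.** The quantity $\tau$ reaches $1$ when

$$\log\frac1h=\frac{\log(1/L)}{2\sigma L}.$$

For a fixed coarse mesh and very small $L$, the breakdown therefore takes many subdivisions. The constants are not uniform in the coarse mesh. For the hexagonal meshes of Theorem 2, the constant in the upper bound must grow at least exponentially in $N$.

Grading the mesh toward the coarse vertices removes the factor $h^{-2\sigma L}$.

**Corollary 2 (optimal refinement).** *Let $L\le L_0$. Every $\kappa$-regular refinement with $h\le h_0$ satisfies $\Delta(L,\mathcal T_h)\ge cL$. If in addition*

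$$Mh_T^2\le A\,(r+h_T)\quad\text{on every face }T,$$

*then $\Delta(L,\mathcal T_h)\le CL$, where $C$ also depends on $A$.*

*Proof.* The lower bound is Lemma 6. For the upper bound, orthogonality gives $\|D(f_h-I_hF)\|\le\|DI_hF\|$. By Lemma 1 and (12),

$$\|f_h-I_hF\|_\infty^2\le CM\|DI_hF\|^2\le CAL^2\int_\Omega r^{-1-2\varepsilon}\,dA\le CAL^2.$$

Finally, $\|I_hF-f_H\|_\infty\le CL$. ∎

The extra condition holds for the usual corner-graded meshes [3] with $h_T\asymp\rho\,(r+\rho^2)^{1/2}$, which have $M\asymp\rho^{-2}$ faces.

## 6 Conclusions

The resolution independence of the LSQC operator extends from one vertex insertion to all refinements that leave the edges intact. It does not extend to midpoint subdivision. For a non-realizable coefficient, quasi-uniform refinement produces a branch point at every saddle in the limit, even when the coarse map is an embedding close to the identity. For small coefficients on a fixed coarse mesh, the worst-case error of a fine quasi-uniform refinement has order $\min\{1,Lh^{-2\sigma L}\}$. Grading reduces it to the optimal order $L$.

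These results concern the exact LSQC operator and do not bear on the experiments in [17]. Interpolating a good coarse map remains a legitimate way to obtain a fine one, but the result need not be close to the LSQC solution on the fine mesh. We leave open whether some choice of refinement yields injective minimizers for large coefficients.
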